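\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\ii}{{\rm i}}
\newcommand{\cO}{{\cal O}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cE}{{\cal E}}

\begin{document}
\title{Doubly Robust Prediction Intervals for Small Area Causal Effects: Three versus Four Units per Arm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Zhang and Jiang (2026) obtained prediction intervals for area-specific causal effects under a normal linear mixed model (LMM). We ask how much longer than the oracle interval an interval must be, in expectation under the LMM, if its marginal coverage is guaranteed whenever either the LMM or a given propensity model is correct. We consider $m$ independent areas with infinite populations. Sample sizes, covariates, weights and the fourth moment of the outcome are bounded, and the parameter set is compact. The answer changes abruptly between three and four sampled units per treatment arm. If one arm has at most three units in every area, the minimax excess length is at least of order $(\log m)^{-2}$. With three units in each arm, a negative power of $\log m$ is attained. With four, a negative power of $m$ is attained. If, in addition, the shrinkage coefficients satisfy an explicit inequality, the minimax excess length has exact order $1/m$. This is the order already lost by estimating the LMM parameters. It can fail when shrinkage is strong.

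\vspace{2mm}
\noindent{\bf Keywords:} double robustness, empirical best prediction, exchangeability, linear mixed model, lower bound, prediction interval, small area
\end{abstract}

\section{Introduction}
Causal effects often differ between subpopulations, and the sample from one subpopulation, or small area, may be too small for its effect to be estimated alone. Small area estimation (e.g., Rao and Molina 2015) meets this difficulty by letting the areas share a model. Li, Zhang and Jiang (2026), hereafter LZJ, placed a normal linear mixed model (LMM) on the potential outcomes and derived the empirical best predictor (EBP) of an area's causal effect. Their Theorem 4 gives prediction intervals that are asymptotically valid under the LMM, as the number of areas, $m$, and the population size grow while the sample sizes stay bounded.

These intervals need no propensity model, but they do need the outcome model. In Case II of the simulations in the supplement of LZJ, the propensity model is correct and the outcome model omits a quadratic term. The coverage of the nominal 95\% interval then falls as low as 70\%. Doubly robust (DR) methods (e.g., Bang and Robins 2005) are meant for this situation. We therefore ask whether Theorem 4 of LZJ can be strengthened to a finite-sample DR guarantee, and how much length this must cost when the LMM is true.

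Several kinds of intervals for random effects are available. Hall and Maiti (2006) and Chatterjee, Lahiri and Li (2008) obtained higher-order coverage accuracy within parametric models. Armstrong, Koles\'ar and Plagborg-M{\o}ller (2022) kept normal sampling errors and guarded against all distributions of the effects with given moments. Xie (2026) showed that, with an unknown distribution of the effects, errors in conditional coverage vanish only logarithmically. Conformal methods for grouped data (e.g., Dunn, Wasserman and Ramdas 2023) are distribution-free, but they predict observable outcomes. In our problem the target is never observed and the coverage is marginal. When the propensity model is correct, the distribution of the outcome may vary from area to area in an arbitrary way.

The closest earlier work concerns identification. Vandermeulen and Scott (2019) found the group sizes that determine a finite mixture of unknown distributions. Newman (2026a) proved that an infinite exchangeable sequence is Gaussian if four of its terms are jointly Gaussian. Zheng and Zhou (2026) reduced four to two, and Newman (2026b) treated other families. Thus two units per arm already identify the normal model. These results give no rates.

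We show that the rates have a threshold of their own. Under the assumptions of Section 2, with the same sample sizes in all areas, the minimax excess length behaves as follows. Here $\kappa>0$ is a constant.
\begin{center}
\begin{tabular}{lll}
\hline
Sampled units in an area & Lower bound & Upper bound\\
\hline
Three in the smaller arm & $(\log m)^{-2}$ & $(\log m)^{-\kappa}$\\
At least four in each arm & $m^{-1}$ & $m^{-\kappa}$\\
At least four in each arm, with condition (\ref{cond}) & $m^{-1}$ & $m^{-1}$\\
\hline
\end{tabular}
\end{center}
The reason is that an area's departure from the model can be measured by a quadratic functional of its distribution. Four units estimate the square of this functional without bias, and the square controls the nonlinear part of the coverage probability. With three units, we construct departures that cost coverage of order $h^4$ but change the law of an area's data by only $O(e^{-c/h^2})$.

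Section 2 sets up the problem. Section 3 gives the lower bounds, and Section 4 constructs the intervals. Section 5 has some remarks. The proofs are in the supplementary material, which follows the references.

\section{Double robustness for prediction intervals}
Area $i$ has $n_{ri}\le\bar n$ sampled units in arm $r$, where $r=0$ is the control and $r=1$ the treatment, $1\le i\le m$. These numbers are nonrandom and are called the design. Area 1 is the target. Its sample sizes, $n_r=n_{r1}\ge1$, do not depend on $m$.

Each area has a state $(Q_0,Q_1,\bar x,d)$, and the states are i.i.d.\ with law $\Pi$. Here $d$ is the causal effect and $\bar x$ is the population mean of the covariates. Given the states, the sampled units are independent, and a unit in arm $r$ yields $(X,V,Y)\sim Q_r$. These are its covariates, working weight and outcome. We observe the sampled units and each $\bar x$. We write $\E_Q$ and $\PP_Q$ for conditioning on the state, and assume the following throughout.

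{\it A1.} $|X|,|V|,|\bar x|\le K$; the first coordinates of $X$ and $\bar x$ are 1; and $\E(Y^4)\le K'$ in each arm.

{\it Outcome model.} Let $\psi=(b_0,b_1,\Sigma,\tau^2)$ range over a compact set $\Psi$ with nonempty interior, on which $\Sigma$ is positive definite and $\tau^2>0$. We write $\Pi\in\cO_\psi$ if, under $Q_r$,
\begin{equation}
Y\mid X,V\sim N(X'b_r+\theta_r,\tau^2),\qquad\mbox{and}\qquad d=\bar x'(b_1-b_0)+\theta_1-\theta_0.\label{lmm}
\end{equation}
Here $(\theta_0,\theta_1)'\sim N(0,\Sigma)$ is independent of the triple formed by $\bar x$ and the $(X,V)$-marginals of $Q_0,Q_1$. We also require that the eigenvalues of $\E(XX')$ be at least $1/K$ in each arm. This is the LMM of LZJ with infinite population sizes. In their notation, $b_r=\beta_0+r\beta_1$ and $\theta_r=\alpha_{i0}+r\alpha_{i1}$. Let $\cO=\bigcup_\psi\cO_\psi$.

{\it Propensity model.} We write $\Pi\in\cP$ if, almost surely,
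\begin{equation}
\E_{Q_r}(VX)=\bar x,\quad r=0,1,\qquad d=\E_{Q_1}(VY)-\E_{Q_0}(VY).\label{ipw}
\end{equation}
These identities hold if treatment is unconfounded with propensity $\pi(X)$, and $V$ is $\bar\pi/\pi(X)$ for treated units and $(1-\bar\pi)/\{1-\pi(X)\}$ for controls, where $\bar\pi$ is the population mean of $\pi(X)$.

Fix a covariate law that meets the above bounds. Let $\Pi_\psi\in\cO_\psi\cap\cP$ be the randomized experiment in which every area and arm has this covariate law, $V=1$, and $\bar x=\E X$. We take $K'$ to be at least three times the largest fourth moment that (\ref{lmm}) can produce.

Put $s_r=2r-1$ and $R=Y-X'b_r$, and let $\bar R_r$ be the mean residual in arm $r$ of area 1. Under $\cO_\psi$, the effect $d$ of area 1 is $N(\tilde d_\psi,\nu^2)$ given the data, where
\begin{equation}
\tilde d_\psi=\bar x'(b_1-b_0)+\gamma_1\bar R_1-\gamma_0\bar R_0.\label{bp}
\end{equation}
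With $\Omega={\rm diag}(\tau^2/n_0,\tau^2/n_1)$, the constants are
$$(-\gamma_0,\gamma_1)'=(\Sigma+\Omega)^{-1}\Sigma(-1,1)',\qquad \nu^2=(-1,1)(\Sigma^{-1}+\Omega^{-1})^{-1}(-1,1)'.$$
Note that $(\gamma_0,\gamma_1)$ is neither $(0,0)$ nor $(1,1)$. Fix $0<\alpha<1$. Let $F_\psi(q)=2\Phi(q/\nu)-1$, and define $q_\psi$ by $F_\psi(q_\psi)=1-\alpha$. The oracle interval is $I_\psi=[\tilde d_\psi-q_\psi,\tilde d_\psi+q_\psi]$. The asymptotic EBP interval of LZJ is $I_\psi$ with $\psi$ estimated.

A prediction set $I$, possibly randomized, is called DR if $\PP_\Pi(d\in I)\ge1-\alpha$ for every $\Pi\in\cO\cup\cP$. As in LZJ, the probability is over both the data and the effect. With $|I|$ denoting Lebesgue measure, the minimax excess length is
\begin{equation}
\cE_m=\inf_{I\ {\rm DR}}\ \sup_{\psi\in\Psi}\ \sup_{\Pi\in\cO_\psi}(\E_\Pi|I|-2q_\psi).
\end{equation}
Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $\alpha,K,K',\Psi$ and the sequence of designs, but not on $m$ or $\Pi$.

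\section{Lower bounds}
Let $\Lambda(\gamma)$ be the coefficient of $x^4$ in $(1+\gamma x/n_1)^{n_1}e^{-x}$.

{\bf Theorem 1.} Suppose that $n_{1i}\le3$ for all $i$. For each $\psi\in\Psi$ with $\Lambda(\gamma_1)\ne0$, there is $c_\psi>0$ such that, for all large $m$, every $I$ with coverage at least $1-\alpha$ throughout $\cP$ satisfies
$$\E_{\Pi_\psi}|I|\ge2q_\psi+c_\psi(\log m)^{-2}.$$
Almost every $\psi$ has $\Lambda(\gamma_1)\ne0$. Hence $\cE_m\ge c(\log m)^{-2}$ for large $m$.

The arms may be interchanged. The bound holds in a randomized experiment, for a set tailored to the true $\psi$, and however large the bound on the size of the other arm. The next result applies to all designs.

{\bf Theorem 2.} (a) $\cE_m\ge c/m$ for large $m$. This remains true if coverage is required only on $\cO$.

(b) If $\Psi$ contains a point with $\Sigma=t\tau^2{\rm I}_2$ and $0<t<1/(49\bar n)$, then $\cE_m\ge m^{-49\bar nt}$ for large $m$.

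Part (a) is the benchmark. Part (b) shows that no design gives a polynomial rate whose exponent is free of $\Psi$. It uses the oscillating perturbations familiar from deconvolution (Carroll and Hall 1988). Both theorems are proved in Section S2.

\section{Construction of doubly robust intervals}
Call a set of areas substantial if it has at least $cm$ members for all large $m$. A design is {\it $k$-replicated} if each of the sets $\{i:n_{0i}\ge k\}$, $\{i:n_{1i}\ge k\}$ and $\{i:n_{0i}\ge1,\,n_{1i}\ge1\}$ is substantial.

Both of our intervals have the form $\tilde d_{\hat\psi}\pm\hat q$. The pilot $\hat\psi\in\Psi$ is the moment estimator of Lemma S2. The half-length $\hat q$ is calibrated on other areas. These steps use disjoint substantial groups of areas, none containing area 1. By A1 and Chebyshev's inequality, there is a constant $q_{\max}>1+\sup_\psi q_\psi$ such that $\tilde d_\psi\pm q_{\max}$ has coverage at least $1-\alpha/2$ for all $\psi\in\Psi$ and $\Pi\in\cO\cup\cP$. For $m$ below a fixed bound, we use this interval with any fixed $\psi$. The coverage guarantees below therefore hold for every $m$.

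\subsection{Three and four replicates}
Fix a working value $\psi$, and let $R_{rj}$ and $V_{rj}$ be the residual and weight of the $j$th unit in arm $r$ of an area. Let $\delta_k(\Pi,\psi)$ be the largest of the following, over $r=0,1$:
\begin{itemize}
\item[(i)] the Kolmogorov distance between the law of $(R_{r1},\dots,R_{rk})$ and $N(0,\tau^2{\rm I}_k+\Sigma_{rr}1_k1_k')$;
\item[(ii)] the Kolmogorov distance between the law of $(R_{01},R_{11})$ and $N(0,\tau^2{\rm I}_2+\Sigma)$;
\item[(iii)] $|\E\{(V_{r1}-1)(V_{r2}-1)(R_{r1}R_{r2}-\Sigma_{rr})\}|$.
\end{itemize}

{\bf Lemma 1.} Let $\Pi\in\cP$, $\psi\in\Psi$, $0<\delta\le1/2$ and $\delta_k(\Pi,\psi)\le\delta$. Then
$$\sup_{q>0}|\PP(|\tilde d_\psi-d|\le q)-F_\psi(q)|\le
\begin{cases}C\{\log(1/\delta)\}^{-c},&k=3,\\ C\delta^c,&k=4.\end{cases}$$

Let $\hat\delta$ be the empirical version of $\delta_k(\Pi,\hat\psi)$. Put $w_m=(\log m)^{-\kappa}$ if $k=3$, and $w_m=m^{-\kappa}$ if $k=4$. Take $\hat q=q_{\hat\psi}+w_m$ if $\hat\delta\le m^{-1/4}$, and $\hat q=q_{\max}$ otherwise.

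{\bf Theorem 3.} Suppose that the design is $k$-replicated, with $k=3$ or $4$. For small enough $\kappa>0$, this interval is DR and has excess length at most $Cw_m$, uniformly on $\cO$. Thus $\cE_m\le C(\log m)^{-\kappa}$ if $k=3$, and $\cE_m\le Cm^{-\kappa}$ if $k=4$.

Lemma 1 and Theorem 3 are proved in Section S3.

\subsection{The parametric rate}
To reach $1/m$, we estimate a lower bound for the coverage without bias. Suppose that a substantial set of areas has $n_{0i}\ge k_0$ and $n_{1i}\ge k_1$, where $k_0,k_1\ge4$. Suppose also that, for all $\psi\in\Psi$,
\begin{equation}
\sum_{r=0}^1\frac{(|1-\gamma_r|+|\gamma_r|/n_r)^2}{k_r-2}<\sum_{r=0}^1\frac{\gamma_r^2}{n_r}-\max_r\frac{\gamma_r^2}{n_r^2}.\label{cond}
\end{equation}
For example, if $n_r=k_r=4$ and $\Sigma=\sigma^2{\rm I}_2$, then (\ref{cond}) holds for $\sigma^2\ge0.61\tau^2$. At the variance components used in Section 5.1 of LZJ, with $n_r=k_r=10$, we have $(\gamma_0,\gamma_1)\approx(0.573,0.695)$. The two sides of (\ref{cond}) are then about $0.047$ and $0.076$. If $n_0,n_1\ge2$, the condition holds on any given $\Psi$ once $k_0$ and $k_1$ are large enough.

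For a working value $\psi$ and a state, define
\begin{equation}
\mu_r=\E_{Q_r}R,\quad\eta_r={\rm cov}_{Q_r}(V,R),\quad d^\circ=\bar x'(b_1-b_0)+\sum_rs_r(\mu_r+\eta_r),\label{dcirc}
\end{equation}
and let $e=\tilde d_\psi-d^\circ$. By (\ref{ipw}), $d^\circ=d$ under $\cP$. We enlarge $q_{\max}$ so that also $\PP(|e|\le q_{\max})\ge1-\alpha/2$ on $\cO\cup\cP$. Let $\|R\|$ be the Euclidean norm of the vector of residuals in an area.

{\bf Lemma 2.} Assume (\ref{cond}). There is a constant $B$ with the following property. For each $\psi\in\Psi$ and $m\ge2$, there are statistics $S(q)$, $q>0$, and $U$, computed from $k_0$ controls and $k_1$ treated units of one area, such that:

(a) For every state with finite second moments and every $q>0$,
$$|\PP_Q(|e|\le q)-\E_QS(q)|\le B(\E_QU+1/m).$$

(b) $|S(q)|/q$, $|S'(q)|$ and $|S''(q)|$ are at most $C(1+\|R\|)$. Also, $U=U_1+U_2$, where $|U_1|\le C(1+\|R\|^2)$ and
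$$|U_2|\le C\min\Big\{\log m,\ 1+\sum_r\log(1+|R_{r1}-R_{r3}|^{-1})\Big\}.$$

(c) Under $\cO_{\psi_*}$, we have $0\le\E U\le C|\psi-\psi_*|^2$ and $|\E S'(q)-F_\psi'(q)|\le C|\psi-\psi_*|$.

Part (a) needs no closeness to normality. The statistics are given explicitly in Section S4. Now take $\psi=\hat\psi$, $q_0=q_{\hat\psi}$ and $f=F_{\hat\psi}'(q_0)$, and let bars denote averages over the calibration areas. Put
$$\hat a=1-\alpha-\bar S(q_0)+B\bar U,\qquad\hat a'=\bar S'(q_0)-f,\qquad\hat N=\hat a^2+(\hat a')^2+1/m,$$
\begin{equation}
\hat q=\begin{cases}q_0+\hat a/f+A\hat N,&\hat N\le A^{-2},\\ q_{\max},&\mbox{otherwise}.\end{cases}\label{qhat}
\end{equation}

{\bf Theorem 4.} Suppose that a substantial set of areas has $n_{ri}\ge k_r\ge4$ for both $r$, and that (\ref{cond}) holds on $\Psi$. For a large enough constant $A$, the interval given by (\ref{qhat}) is DR and has excess length at most $C/m$, uniformly on $\cO$. Hence $c/m\le\cE_m\le C/m$ for large $m$.

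Lemma 2 and Theorem 4 are proved in Section S4.

\subsection{A consequence for treatment assignment}
{\bf Corollary 1.} Suppose that every area has $n$ sampled units, where $4\le n\le7$. If all areas use the same split $(n_0,n_1)$, then $\cE_m\ge c(\log m)^{-2}$ for large $m$. If the units of areas $2,3,\dots$ are instead assigned by independent fair coins, then almost every resulting design has $\cE_m=O(m^{-\kappa})$ for some $\kappa>0$.

In the first case one arm has at most three units, so Theorem 1 applies. In the second, the design is almost surely 4-replicated by the law of large numbers, so Theorem 3 applies. The corollary compares designs with the split in the target area held fixed. Changing that split also changes the oracle length.

\section{Concluding remarks}
Under the conditions of Theorem 4, the asymptotic guarantee of LZJ can be replaced by a finite-sample DR guarantee, at an order of cost that is unavoidable even within the LMM. If one arm has at most three units, no polynomial rate is possible.

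We have not determined the exact power of $\log m$ for three replicates, or the rate for fewer. Condition (\ref{cond}) is sufficient for the rate $1/m$. Theorem 2(b) shows that it cannot simply be deleted, but we do not claim that it is necessary. Finite populations, weights estimated from the sample, and sample sizes that depend on the states are not covered. The constants are not optimized, and we make no claim about numerical performance at moderate $m$.

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Some technical preliminaries}
\subsection{Classical inequalities}
{\it Esseen's inequality} (Petrov 1975, ch.\ V). Let $F$ be a distribution function. Let $F^\circ$ be the distribution function of a finite signed measure of total mass 1 whose density is bounded in absolute value by $b$. If $\chi$ and $\chi^\circ$ are their Fourier transforms, then, for all $M>0$,
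$$\sup|F-F^\circ|\le C\int_{-M}^M\frac{|\chi(\omega)-\chi^\circ(\omega)|}{|\omega|}\,d\omega+\frac{Cb}M.$$

{\it Kiefer's inequality} (Kiefer 1961). In a fixed dimension, the Kolmogorov distance between a law and the empirical law of $n$ independent draws exceeds $x$ with probability at most $Ce^{-cnx^2}$.

{\it The two-constants inequality.} Let $H$ be an entire function with values in a Banach space. Suppose that $\|H\|\le b$ on the disc $|w|\le\varrho$, and $\|H\|\le a\le b$ on its real diameter. Then
\begin{equation}
\|H(w)\|\le a(b/a)^{(4/\pi)\arctan(|w|/\varrho)},\qquad|w|\le\varrho.\label{two}
\end{equation}
This is the two-constants theorem (Ransford 1995, ch.\ 4) for the subharmonic function $\log\|H\|$ on a half-disc. The exponent bounds the harmonic measure of the arc.

Finally, let $a_j,g_j$ be complex numbers of modulus at most 1, and let $x=\sum_j|a_j-g_j|$. Taylor's formula along the segment from $g$ to $a$ gives
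\begin{equation}
\Big|\prod a_j-\prod g_j\Big|\le x,\qquad\Big|\prod a_j-\prod g_j-\sum_j(a_j-g_j)\prod_{l\ne j}g_l\Big|\le x^2.\label{prod}
\end{equation}

\subsection{Characteristic functions}
Fix a working value $\psi$ and a state. Let $\varphi_r(t)=\E_{Q_r}e^{\ii tR}$ and $g(t)=e^{-\tau^2t^2/2}$, and put
$$u_r(t)=e^{-\ii t\mu_r}\varphi_r(t)-g(t),\qquad\Delta_r(t)=\varphi_r'(t)+(\tau^2t-\ii\mu_r)\varphi_r(t).$$
Both have even modulus. Measuring nonnormality by such a differential expression goes back to Tikhomirov (1980). Differentiation of $u_r/g$ shows that
\begin{equation}
\frac{u_r(t)}{g(t)}=\int_0^t\frac{e^{-\ii s\mu_r}\Delta_r(s)}{g(s)}\,ds,\qquad\mbox{hence}\qquad|u_r(t)|\le\int_0^{|t|}|\Delta_r(s)|\,ds.\label{ode}
\end{equation}
With $\hat\Delta_t(x,y)=\{\ii(x-y)+\tau^2t\}e^{\ii tx}$, we have
\begin{equation}
\Delta_r(t)=\E_Q\hat\Delta_t(R_{r1},R_{r2}),\qquad|\Delta_r(t)|^2=\E_Q\{\hat\Delta_t(R_{r1},R_{r2})\overline{\hat\Delta_t(R_{r3},R_{r4})}\}.\label{ker}
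\end{equation}
Newman (2026a) likewise used four observations to evaluate the square of a quadratic defect.

For real $\omega$, put $t_r=s_r\gamma_r\omega/n_r$, $T_r=s_r(\gamma_r-1)\omega$ and $G=\prod_rg(t_r)^{n_r}$. Let $T=(T_0,T_1)'$, $\mu=(\mu_0,\mu_1)'$ and $\eta=\eta_1-\eta_0$. By (\ref{bp}) and (\ref{dcirc}),
\begin{equation}
\chi(\omega):=\E_Q\exp(\ii\omega e)=e^{\ii(T'\mu-\omega\eta)}\prod_r\{g(t_r)+u_r(t_r)\}^{n_r}.\label{chi}
\end{equation}
Note that $G\le e^{-c\omega^2}$. Taking expectations in (\ref{chi}) under $\Pi_\psi$ shows that $Ge^{-T'\Sigma T/2}=e^{-\nu^2\omega^2/2}$.

\subsection{Two lemmas on the LMM}
{\bf Lemma S1.} Let $\lambda=F_\psi'(q_\psi)/2$. Under $\Pi_\psi$, let $J=\E\min(|I\triangle I_\psi|,1)^2$. Then
$$\E|I|-2q_\psi\ge\lambda^{-1}\{\PP(d\in I)-(1-\alpha)\}+cJ,\qquad\PP(d\in I\triangle I_\psi)\le C\sqrt J.$$

{\it Proof.} Let $p$ be the $N(\tilde d_\psi,\nu^2)$ density, so that $I_\psi=\{p\ge\lambda\}$. Then
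$$\int(1_I-1_{I_\psi})(\lambda-p)=\int_{I\triangle I_\psi}|p-\lambda|.$$
The set $\{|p-\lambda|\le x\}$ has length at most $Cx$ for $x\le\lambda/2$. Hence the right side is at least $c\min(|I\triangle I_\psi|,1)^2$. Taking expectations gives the first claim. The second holds because $p$ is bounded. $\Box$

{\bf Lemma S2.} Let $\Pi\in\cO_{\psi_*}$.

(a) For a 2-replicated design, there is an estimator $\hat\psi\in\Psi$ with $\E|\hat\psi-\psi_*|^2\le C/m$. It may be based on any substantial subsets of the three sets in the definition of replication.

(b) Let $\psi\in\Psi$ be a working value and $\varepsilon=|\psi-\psi_*|$. Then $|\mu_r-\theta_r|$, $|\eta_r|$, $\sup_t|\Delta_r(t)|$ and $\delta_k(\Pi,\psi)$ are at most $C\varepsilon$. For all $q>0$, both $\PP(|\tilde d_\psi-d|\le q)$ and $\PP(|e|\le q)$ are within $C\varepsilon^2$ of $F_{\psi_*}(q)$.

{\it Proof.} (a) The true $b_r$ is $\{\E(XX')\}^{-1}\E(XY)$ in arm $r$. In terms of the true residuals, $\Sigma_{rr}=\E(R_{r1}R_{r2})$, $\Sigma_{01}=\E(R_{01}R_{11})$ and $\tau^2=\E(R_{01}^2)-\Sigma_{00}$. Thus $\psi_*$ is a Lipschitz function of finitely many second moments, on the set of values that these take in $\cO$. The sample moments have variance $O(1/m)$. Apply a Lipschitz extension of the function to them, and take a nearest point of $\Psi$.

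(b) The working residual is the true residual plus $X'(b_{*r}-b_r)$. The latter term is bounded by $C\varepsilon$, and the true residuals are independent of all the $(X,V)$. This gives the bounds for $\mu_r$, $\eta_r$ and $\delta_k$. Let $\varphi_X$ be the characteristic function of that term under $Q_r$, after centering. Then
$$|\Delta_r(t)|=e^{-\tau_*^2t^2/2}|\varphi_X'(t)+(\tau^2-\tau_*^2)t\varphi_X(t)|\le C\varepsilon.$$
Next, $\tilde d_{\psi_*}-d$ is $N(0,\nu_*^2)$ given the data and the $(X,V)$-marginals. The differences $\tilde d_\psi-\tilde d_{\psi_*}$ and $d^\circ-d$ are functions of these, with $L^2$ norms at most $C\varepsilon$. The function $x\mapsto\PP\{|N(x,\nu_*^2)|\le q\}$ is even, and its second derivative is bounded uniformly in $q$. The last claim follows. $\Box$

\section{Proofs of Theorem 1 and Theorem 2}
\subsection{Proof of Theorem 1}
In all the laws used here, $V=1$ and the covariates are independent of the residuals, with a fixed law. We may therefore regard the covariates as randomization, and subtract $\bar x'(b_1-b_0)$ from $d$.

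{\it Step 1: a mixture representation.} Let $H\ge0$ be a nonzero $C^\infty$ function on $\mathbb R^2$ with compact support, to be chosen in Step 3. Scale it so that $H(\theta_0,\theta_1-x)$ is below the $N(0,\Sigma)$ density for all $|x|\le1$. Let $p$ be the $N(0,\tau^2)$ density. For $0<h\le1$, put
$$p_h(y)=\frac{p(y-h)+p(y+h)}2,\qquad\dot p_h(y)=\frac{p(y-h)-p(y+h)}{2h}.$$
Then $h\dot p_h(y)=p_h(y)\tanh(hy/\tau^2)$ and $\int y\dot p_h(y)\,dy=1$.

Split off $\{H(\theta_0,\theta_1-h)+H(\theta_0,\theta_1+h)\}/2$ from the $N(0,\Sigma)$ density, and call the areas drawn from this part special. In a special area, $(\theta_0,\xi)$ has density proportional to $H$, and $\theta_1=\xi+h\zeta$ for an independent fair sign $\zeta$. The treated residuals have density $(p_h+h\zeta\dot p_h)(\cdot-\xi)$.

{\it Step 2: the alternative.} Replace $\zeta$ by $\zeta'$, which takes the values $-2,0,2$ with probabilities $1/8,3/4,1/8$. The first three moments are unchanged, and the fourth increases by 3. The density of an area's residuals is a polynomial in $\zeta$ of degree at most 3, so their marginal law is unchanged. (For moment matching of this kind with two-point mixtures, see Newman 2026b, Remark 1.11.) However, $p_h+h\zeta'\dot p_h$ can be negative, so this is only a signed model.

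To obtain a probability model $\Pi'$, set $\dot p_h(y)$ to zero for $|y|>\tau^2/(2h)$. The resulting densities are nonnegative because $2\tanh(1/2)<1$, and they integrate to 1 because $\dot p_h$ is odd. Define $d$ by (\ref{ipw}). In a special area, $d=\xi+h'\zeta'-\theta_0$ with $|h'-h|\le Ce^{-c/h^2}$. The fourth moments tend to those of $\Pi_\psi$ as $h\to0$, so $\Pi'\in\cP$ for small $h$.

Let $y$ denote the residuals of area 1, and define a function of $(y,d)$ by
$${\cal F}(h,x)=\int\Big[H(\theta_0,\xi)\prod_{j\le n_0}p(y_{0j}-\theta_0)\prod_{j\le n_1}(p_h+x\dot p_h)(y_{1j}-\xi)\Big]_{\xi=d+\theta_0-x}d\theta_0.$$
The special areas contribute $\E{\cal F}(h,h\zeta)$ to the density of $(y,d)$ under $\Pi_\psi$. Under $\Pi'$, they contribute $\E{\cal F}(h,h\zeta')$ up to an $L^1$ error of $Ce^{-c/h^2}$. To see this, first undo the truncation, which costs a normal tail integral, and then shift $d$ by $(h-h')\zeta'$. For each other area, the laws of the data under $\Pi_\psi$ and $\Pi'$ are likewise within $Ce^{-c/h^2}$. Take $h^2=c/(3\log m)$, so that all these errors sum to $O(m^{-2})$.

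Since $\dot p_h=-\frac12\int_{-1}^1p'(\cdot+hs)\,ds$, the map ${\cal F}$ is $C^\infty$ from a neighborhood of $(0,0)$ into $L^1$. Taylor's formula gives
$$\E{\cal F}(h,h\zeta')-\E{\cal F}(h,h\zeta)=h^4\varrho+O(h^5)\ \mbox{ in }L^1,\qquad\varrho=\partial_x^4{\cal F}(0,0)/8.$$
Let $\pi_m(y,d)$ be the probability that $I$ contains the point $d$, given $y$, when the other areas follow $\Pi_\psi$. We have shown that, uniformly in $I$,
\begin{equation}
\PP_{\Pi'}(d\in I)=\PP_{\Pi_\psi}(d\in I)+h^4\int\pi_m\varrho+O(h^5).\label{drop}
\end{equation}

{\it Step 3: the oracle loses coverage.} Let $\pi_*(y,d)=1(d\in I_\psi)$. Put $s^2=\tau^2\sum_r\gamma_r^2/n_r>0$ and $\ell=(\gamma_1-1)\xi-(\gamma_0-1)\theta_0$. Under ${\cal F}(0,x)$, given $(\theta_0,\xi)$, the error $\tilde d_\psi-d$ has Fourier transform
$$e^{\ii\omega\ell-s^2\omega^2/2}(1+\ii\omega\gamma_1x/n_1)^{n_1}e^{-\ii\omega x}.$$
In the product of the last two factors, the coefficient of $x^4$ is $\Lambda(\gamma_1)\omega^4$. With $\Gamma(\ell)=\PP\{|N(\ell,s^2)|\le q_\psi\}$, Fourier inversion gives
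$$\int\pi_*\varrho=3\Lambda(\gamma_1)\iint H(\theta_0,\xi)\Gamma^{(4)}(\ell)\,d\theta_0\,d\xi.$$
The continuous function $\Gamma^{(4)}$ is not identically zero and integrates to zero, so it takes both signs. The linear form $\ell$ is nonzero. We can therefore choose the support of $H$ so that $\int\pi_*\varrho<0$.

{\it Step 4: conclusion.} Suppose that, along a subsequence, some sets with the required coverage have excess length $o(h^4)$ at $\Pi_\psi$. By Lemma S1, $\PP_{\Pi_\psi}(d\in I\triangle I_\psi)\to0$. That is, $\pi_m\to\pi_*$ in $L^1$ of the law of $(y,d)$. This law has a positive density, $0\le\pi_m\le1$, and $\varrho$ is integrable. Hence $\int\pi_m\varrho\to\int\pi_*\varrho<0$. By (\ref{drop}) and coverage under $\Pi'$, we get $\PP_{\Pi_\psi}(d\in I)\ge1-\alpha+ch^4$. Lemma S1 then gives excess length at least $ch^4$, a contradiction.

Finally, $\Lambda(\gamma_1)$ is a rational function of $(\Sigma,\tau^2)$ that tends to $1/24$ as $\Sigma\to0$. It is therefore nonzero almost everywhere. $\Box$

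\subsection{Proof of Theorem 2}
(a) Take $\psi$ in the interior of $\Psi$, and $r$ with $\gamma_r\ne1$. Obtain $\psi'$ by adding $c_1m^{-1/2}$ to the intercept in $b_r$. For the data, this amounts to shifting $m$ independent $N(0,\Sigma)$ vectors. For small $c_1$, the laws of the data under $\Pi_\psi$ and $\Pi_{\psi'}$ are therefore within $1/2$ in total variation. By (\ref{bp}), $I_{\psi'}$ is $I_\psi$ shifted by $|1-\gamma_r|c_1m^{-1/2}$. Hence $|I\triangle I_\psi|+|I\triangle I_{\psi'}|\ge cm^{-1/2}$ for all data. The two values of $J$ thus sum to at least $c/m$, and Lemma S1 applies.

(b) Let $\psi$ be the given point, and put $\ell=\sum_rs_r(\gamma_r-1)\theta_r$. Obtain $\Pi'$ from $\Pi_\psi$ by multiplying the density of $(\theta_0,\theta_1)$ by $1+\cos\omega\ell$ and normalizing. For large $\omega$, $\Pi'\in\cP$.

Here $\gamma_r=n_rt/(1+n_rt)$. In every area, the conditional variance of $\ell$ given the data is at least $t\tau^2/4$. If $\omega^2\ge24\log m/(t\tau^2)$, the likelihood ratio for an area's data is thus $1+O(m^{-3})$. With $\ell$ now referring to area 1,
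$$\PP_{\Pi'}(d\in I)=\E_{\Pi_\psi}\{1(d\in I)(1+\cos\omega\ell)\}+O(m^{-2}).$$
Under $\Pi_\psi$, the error $e$ is $\ell$ plus independent normal noise of variance $s^2\le2\bar nt^2\tau^2$. So $\ell\mid e\sim N(\beta e,v^2)$ with $\beta>0$ and $v^2\le s^2$. Integration by parts gives
$$\E\{1(d\in I_\psi)\cos\omega\ell\}=e^{-v^2\omega^2/2}\Big\{\frac{2\lambda\sin(\beta\omega q_\psi)}{\beta\omega}+O(\omega^{-2})\Big\}.$$
Take the smallest admissible $\omega>0$ for which the sine is $-1$. The expression is then $-x_m$, where $x_m\ge m^{-24\bar nt-o(1)}$.

Let a DR set have excess length $x$ at $\Pi_\psi$. Coverage under $\Pi'$ and Lemma S1 give $x_m\le\lambda x+C\sqrt x+O(m^{-2})$. Hence $x\ge cx_m^2\ge m^{-49\bar nt}$ for large $m$. $\Box$

\section{Proofs of Lemma 1 and Theorem 3}
\subsection{Proof of Lemma 1}
We may assume that $\delta$ is small. Put $L=\{\log(1/\delta)\}^{1/2}$. The main step is to show that, for each $r$,
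\begin{equation}
\E|u_r(t)|\le Cw\quad\mbox{for }|t|\le1/w,\label{claim}
\end{equation}
where $w=\delta^c$ if $k=4$, and $w=L^{-c}$ if $k=3$. We drop $r$ until Step 5.

{\it Step 1: clipping.} Let $R^L=\max\{-L,\min(R,L)\}$. We have $\PP(|R|>L)\le2\delta+2e^{-cL^2}\le C\delta^c$. By A1, $\E|R-R^L|\le C\delta^c$. Clipping thus changes $u(t)$ by at most $C|t|\delta^c$ in mean, and it suffices to prove (\ref{claim}) for the clipped residuals. In Steps 2--4, $\varphi,\mu,u,\Delta$ refer to these.

For $f\in C^1[-L,L]$, we have $f(R^L)=f(L)-\int_{-L}^Lf'(x)1(R\le x)\,dx$. If $(Z_j)$ is the normal vector in (i) or (ii), it follows that
\begin{equation}
\Big|\E\prod_jf_j(R_j^L)-\E\prod_jf_j(Z_j^L)\Big|\le\delta\prod_j\Big(|f_j(L)|+\int_{-L}^L|f_j'|\Big).\label{transfer}
\end{equation}

{\it Step 2: four units.} The second kernel in (\ref{ker}) is a sum of products of functions of one variable. Its expectation is zero for the normal vector. Clipping that vector changes the expectation by at most $C(1+|t|)^2\delta^c$. By (\ref{transfer}), $\E|\Delta(t)|^2\le C(1+|t|)^4\delta^c$. By (\ref{ode}), $\E|u(t)|\le C(1+|t|)^3\delta^{c/2}$. This proves (\ref{claim}) for $k=4$.

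{\it Step 3: three units control a third derivative.} Let $M(z)=\E_Q\exp(zR^L)$ and $\rho=c_1L$. For small $c_1$ and complex $|z_j|\le2\rho$,
\begin{equation}
\Big|\E\prod_{j=1}^3M(z_j)-\exp\Big\{\frac{\Sigma_{rr}}2\Big(\sum_jz_j\Big)^2+\frac{\tau^2}2\sum_jz_j^2\Big\}\Big|\le1.\label{mgf}
\end{equation}
Indeed, the error in (\ref{transfer}) is at most $e^{-L^2+6\rho L}(1+4\rho L)^3$. By the Cauchy--Schwarz inequality, clipping the normal vector costs at most $Ce^{C\rho^2-cL^2}$. Since $|M(z)|\le M({\rm Re}\,z)$, we also have
\begin{equation}
\E\prod_j|M(z_j)|\le2\exp\Big(C\sum_j|z_j|^2\Big).\label{growth}
\end{equation}

Fix a real $a$ with $|a|\le\rho$, and put $z_j=a+ze^{2\pi\ii j/3}$. The product $\prod_jM(z_j)$ is an entire function $H(z^3)$, which we regard as $L^1$-valued. For real $z$, it equals $M(a+z)|M(z_1)|^2\ge0$. Moreover, $\sum z_j=3a$ and $\sum z_j^2=3a^2$. By (\ref{mgf}), $\E|H|=\E H\le2e^{Ca^2}$ on $[-\rho^3,\rho^3]$. By (\ref{growth}), $\E|H|\le2e^{C\rho^2}$ on the disc of radius $\rho^3$. Thus (\ref{two}) gives $\E|H|\le Ce^{Ca^2}$ on the disc of radius $\rho$.

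Now $2H'(0)=\Theta(a)$, where
$$\Theta=M^3(\log M)'''=M^2M'''-3MM'M''+2(M')^3.$$
Cauchy's estimate gives $\E|\Theta(a)|\le Ce^{Ca^2}/\rho$. For complex $|z|\le\rho$, Cauchy's estimate and (\ref{growth}) give $\E|\Theta(z)|\le Ce^{C|z|^2}$. Apply (\ref{two}) to $\Theta$ on the disc of radius $3|t|$. Since $(4/\pi)\arctan(1/3)<1/2$,
\begin{equation}
\E|\Theta(\ii t)|\le Ce^{Ct^2}\rho^{-1/2},\qquad|t|\le\rho/3.\label{theta}
\end{equation}

{\it Step 4: from the third derivative to normality.} Let $t_*=(c_2\log\rho)^{1/2}$ with $c_2$ small; we may assume $t_*\ge1$. By (\ref{theta}) and Markov's inequality, the event
$${\cal A}=\Big\{\int_0^{t_*}|\Theta(\ii t)|\,dt\le\rho^{-1/5}\Big\}$$
has probability at least $1-C\rho^{-1/5}$. Let $v={\rm var}_Q(R^L)$. Up to the first zero of $\varphi$, write $\varphi(t)=\exp\{\ii\mu t-vt^2/2+h(t)\}$. Then $h,h',h''$ vanish at 0, and $|h'''(t)|=|\Theta(\ii t)|/|\varphi(t)|^3$.

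Work on ${\cal A}$, and consider the interval of $t\in[0,t_*]$ on which $e^{vt^2/2}\le\rho^{1/30}$. As long as $|h|\le1$, we have $|h(t)|\le t_*^2e^3\rho^{1/10-1/5}\le\rho^{-1/20}$. By continuity, $\varphi$ has no zero on this interval, and on it
\begin{equation}
|\varphi(t)-e^{\ii\mu t-vt^2/2}|\le2\rho^{-1/20}.\label{near}
\end{equation}
Hence $|\varphi(1)|^2\ge e^{-v}-4\rho^{-1/20}$ on ${\cal A}$. (If $t=1$ is outside the interval, the right side is negative.)

By (\ref{transfer}), $\E|\varphi(t)|^2=g(t)^2+O\{(1+t^2)\delta^c\}$ and $\E v=\tau^2+O(\delta^c)$. It follows that
$$\E\{e^{-v}-e^{-\tau^2}+e^{-\tau^2}(v-\tau^2)\}\le C\rho^{-1/20}.$$
The expression in braces is at least $c\min\{(v-\tau^2)^2,1\}$. So $\PP(|v-\tau^2|>\rho^{-1/60})\le C\rho^{-1/60}$. If $c_2(\tau^2+1)\le1/15$, then (\ref{near}) gives $\E|u(t)|\le C\rho^{-1/60}$ for $0\le t\le t_*$. For $t_*\le t\le\rho$,
$$\E|u(t)|\le g(t)+\{\E|\varphi(t)|^2\}^{1/2}\le2g(t_*)+C\rho\delta^c\le C\rho^{-c}.$$
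This proves (\ref{claim}) for $k=3$.

{\it Step 5: coverage.} Under $\cP$, we have $e=\tilde d_\psi-d$ and $\E_{Q_r}(V-1)=0$. The quantity in (iii) is therefore $\E\eta_r^2$, which is at most $\delta$. We may decrease the exponent in the definition of $w$ as needed. For $|\omega|\le cw^{-1/2}$, (\ref{prod}), (\ref{chi}) and (\ref{claim}) give
$$\E\chi(\omega)=G\,\E e^{\ii T'\mu}+O(w).$$
Similarly, $\E e^{\ii(T_0R_{01}+T_1R_{11})}=g(T_0)g(T_1)\E e^{\ii T'\mu}+O(w)$. By (ii) and Step 1, the left side is also $g(T_0)g(T_1)e^{-T'\Sigma T/2}+O(w)$. Hence
$$|\E\chi(\omega)-e^{-\nu^2\omega^2/2}|\le Cw+G\min(2,Cwe^{C\omega^2})\le Cw^c.$$
The last step uses $G\le e^{-c\omega^2}$ and $\min(2,x)\le2x^{c'}$ for a small $c'>0$. The left side is also at most $C|\omega|$. Esseen's inequality with $M=cw^{-1/2}$ completes the proof. $\Box$

\subsection{Proof of Theorem 3}
Condition on $\hat\psi$, and write $\delta_k=\delta_k(\Pi,\hat\psi)$. By Kiefer's inequality and A1, $\E(\hat\delta-\delta_k)^2\le C/m$. Choose $\kappa<1/2$ so small that the bound in Lemma 1 at $\delta=2m^{-1/4}$ is $o(w_m)$. Let $m$ be large, so that $\hat q\ge q_{\hat\psi}+w_m$ always.

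Suppose that $\Pi\in\cP$. If $\delta_k\le2m^{-1/4}$, the coverage is at least $1-\alpha+cw_m-o(w_m)$. Otherwise, $\hat q=q_{\max}$ with probability at least $1-Cm^{-1/2}$, and the coverage is at least $(1-\alpha/2)(1-Cm^{-1/2})$. Both bounds exceed $1-\alpha$.

Suppose that $\Pi\in\cO_{\psi_*}$, and remove the conditioning. By Lemma S2, the coverage is at least $1-\alpha+cw_m-Cm^{-1/2}\ge1-\alpha$. The same lemma gives $\E\hat\delta^2\le C/m$, so $\PP(\hat\delta>m^{-1/4})\le Cm^{-1/2}$. Thus $\E\hat q\le q_{\psi_*}+w_m+Cm^{-1/2}$. $\Box$

\section{Proofs of Lemma 2 and Theorem 4}
\subsection{Proof of Lemma 2}
{\it Step 1: the penalty.} Put
$$D=\sum_r\Big\{\eta_r^2+\int_0^\infty|\Delta_r(t)|^2\frac{e^{-t/m}}{(1+t)^3}\,dt\Big\}.$$
Let $\hat\eta_r=(V_{r1}-V_{r2})(R_{r1}-R_{r2})/2$, and define $\check\eta_r$ in the same way from units 3 and 4. By (\ref{ker}), we have $\E_QU=D$ for
$$U=\sum_r\Big\{\hat\eta_r\check\eta_r+{\rm Re}\int_0^\infty\hat\Delta_t(R_{r1},R_{r2})\overline{\hat\Delta_t(R_{r3},R_{r4})}\frac{e^{-t/m}}{(1+t)^3}\,dt\Big\}.$$
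Expanding the product shows that $|U-U_2|\le C(1+\|R\|^2)$, where
$$U_2=\tau^4\sum_r\int_0^\infty\cos\{t(R_{r1}-R_{r3})\}\frac{e^{-t/m}}{1+t}\,dt.$$
Each integral is at most $C\log m$ in absolute value. For the other bound, let $x=|R_{r1}-R_{r3}|$. The part over $[0,1/x]$ is at most $\log(1+1/x)$. The remaining part is at most 2, by the second mean value theorem. This proves the claims about $U$ in (b).

We need two consequences of the definition of $D$. First, by the Cauchy--Schwarz inequality,
\begin{equation}
|u_r(t)|^2\le\Big(\int_0^{|t|}|\Delta_r|\Big)^2\le|t|e^{4|t|}D.\label{point}
\end{equation}
Second, for every fixed $C_1$,
\begin{equation}
\int_0^{C_1m}\frac{|u_r(t)|^2}t\,dt\le CD.\label{hardy}
\end{equation}
To prove (\ref{hardy}), note that $g(t)/g(s)\le e^{-\tau^2t(t-s)/2}$ for $0\le s\le t$. The integral of this bound over $s\in[0,t]$ is at most $Ct/(1+t)^2$. By (\ref{ode}) and the Cauchy--Schwarz inequality,
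$$\frac{|u_r(t)|^2}t\le\frac C{(1+t)^2}\int_0^te^{-\tau^2t(t-s)/2}|\Delta_r(s)|^2\,ds.$$
Integrate over $t$, using $\int_s^\infty(1+t)^{-2}e^{-\tau^2t(t-s)/2}\,dt\le C(1+s)^{-3}$ and $e^{-s/m}\ge e^{-C_1}$.

{\it Step 2: linearization.} Put $G_+=G/\min_rg(t_r)$. The right side of (\ref{cond}) is positive on $\Psi$, so $G_+\le e^{-c\omega^2}$. Define
$$\chi^\circ(\omega)=Ge^{\ii T'\mu}\Big\{1-\ii\omega\eta+\sum_rn_r\frac{u_r(t_r)}{g(t_r)}\Big\}.$$
By (\ref{prod}) and (\ref{chi}),
$$|\chi-\chi^\circ|\le C\sum_r|u_r(t_r)|^2+C\omega^2\eta^2G_+.$$
Each $G/g(t_r)$ is a normal characteristic function with variance at least $c$. Each $u_r(t_r)$ is the Fourier transform of a difference of two probability laws. So $\chi^\circ$ is the transform of a signed measure of total mass 1, with density bounded by $C(1+|\eta|)$. Esseen's inequality with $M=m$, together with (\ref{hardy}) and $|\eta|\le1+2D$, gives
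\begin{equation}
\Big|\PP_Q(|e|\le q)-\int\frac{\sin q\omega}{\pi\omega}\chi^\circ(\omega)\,d\omega\Big|\le C(D+1/m).\label{lin}
\end{equation}

{\it Step 3: estimation of the linear part.} Let $l_r=k_r-2$, and let $\tilde R_r$ be the mean of $R_{r3},\dots,R_{rk_r}$. Define
$$Z_r(x)=\exp\Big(\ii x\tilde R_r+\frac{\tau^2x^2}{2l_r}\Big),\qquad\Xi_r(t)=\int_0^t\hat\Delta_s(R_{r1},R_{r2})\frac{Z_r(T_r-s)}{g(s)}\,ds.$$
Under normality, $Z_r(x)$ is the usual unbiased estimator of $e^{\ii x\mu_r}$ (cf.\ Stefanski 1989). Write $Z_r=Z_r(T_r)$, and put
$$\hat\chi(\omega)=G\Big[Z_0Z_1\{1-\ii\omega(\hat\eta_1-\hat\eta_0)\}+\sum_rZ_{1-r}\{n_r\Xi_r(t_r)-l_r\Xi_r(T_r/l_r)\}\Big],$$
$$S(q)={\rm Re}\int\frac{\sin q\omega}{\pi\omega}\hat\chi(\omega)\,d\omega.$$

Let $M_r=\exp\{\tau^2(|T_r|+|t_r|)^2/(2l_r)\}$. By (\ref{cond}) and compactness of $\Psi$,
\begin{equation}
G_+M_0M_1\le e^{-c\omega^2}.\label{decay}
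\end{equation}
We have $|Z_r|\le M_r$. Moreover,
\begin{equation}
|Z_r(T_r-s)|/g(s)\le M_r/g(t_r)\label{zb}
\end{equation}
for $s$ between $0$ and $t_r$, and for $s$ between $0$ and $T_r/l_r$. The first case is immediate. In the second, $s^2+(T_r-s)^2/l_r\le T_r^2/l_r$. It follows that $|\hat\chi(\omega)|\le C(1+\|R\|)e^{-c\omega^2}$, which completes the proof of (b).

Next we compute $\E_Q\hat\chi$. Put $\vartheta=C(|\omega|e^{C|\omega|}D)^{1/2}$. By (\ref{point}), this bounds $|\omega\eta|$, as well as $|u_r(t)|$ and $\int_0^{|t|}|\Delta_r|$ for $|t|\le|T_r|+|t_r|$. Note that
$$\E_QZ_r(x)=e^{\ii x\mu_r}g(x/l_r)^{-l_r}\{g(x/l_r)+u_r(x/l_r)\}^{l_r}.$$
By (\ref{prod}), $|\E_QZ_r(x)-e^{\ii x\mu_r}|\le C\vartheta|Z_r(x)|$ at the arguments used above, and
$$\E_Q(Z_0Z_1)=e^{\ii T'\mu}\Big\{1+\sum_rl_r\frac{u_r(T_r/l_r)}{g(T_r/l_r)}\Big\}+O(\vartheta^2M_0M_1).$$
In each term of $\hat\chi$, the factors use different units and so are conditionally independent. Therefore
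$$\E_Q\{Z_0Z_1\,\omega(\hat\eta_1-\hat\eta_0)\}=e^{\ii T'\mu}\omega\eta+O(\vartheta^2M_0M_1).$$
For $t=t_r$ and $t=T_r/l_r$, we similarly obtain from (\ref{ker}), (\ref{zb}) and (\ref{ode}) that
$$\E_Q\{Z_{1-r}\Xi_r(t)\}=e^{\ii T'\mu}\frac{u_r(t)}{g(t)}+O\{\vartheta^2M_0M_1/g(t_r)\}.$$
When these are combined, the terms in $u_r(T_r/l_r)$ cancel. By (\ref{decay}),
\begin{equation}
|\E_Q\hat\chi-\chi^\circ|\le C\vartheta^2G_+M_0M_1\le C|\omega|e^{-c\omega^2}D.\label{bias}
\end{equation}
Together with (\ref{lin}), this proves (a).

{\it Step 4: behavior under the LMM.} Let $\varepsilon=|\psi-\psi_*|$. By Lemma S2(b), $D\le C\varepsilon^2$, which is the first claim of (c). By (\ref{point}) and (\ref{bias}), $|\E_Q\hat\chi-Ge^{\ii T'\mu}|\le C\varepsilon e^{-c\omega^2}$. Since $|\mu_r-\theta_r|\le C\varepsilon$, we also have $|\E e^{\ii T'\mu}-e^{-T'\Sigma T/2}|\le C\varepsilon(|\omega|+\omega^2)$. Thus
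$$|\E\hat\chi(\omega)-e^{-\nu^2\omega^2/2}|\le C\varepsilon e^{-c\omega^2}.$$
Integration against $\pi^{-1}\cos q\omega$ gives the second claim. $\Box$

\subsection{Proof of Theorem 4}
Condition on the pilot, and write $\psi=\hat\psi$, $a=\E\hat a$ and $a'=\E\hat a'$. Note that $c\le f\le C$. Let $P(q)=\PP(|e|\le q)$. Since area 1 is independent of $\hat q$, we have $\PP(|e|\le\hat q)=\E P(\hat q)$.

{\it Coverage.} Let $\Pi\in\cO\cup\cP$. In this part, $C$ does not depend on $A$. The states of area 1 and of the calibration areas have the same law. Lemma 2(a), Lemma 2(b) and Taylor's formula therefore give, for $h>-q_0$,
$$P(q_0+h)-(1-\alpha)\ge-a+(f+a')h-Ch^2-B/m.$$
If $\hat N\le A^{-2}$, then $h=\hat a/f+A\hat N$ satisfies $|h|\le(1/f+1)\hat N^{1/2}$. This is less than $q_0$ for large $A$. Also, $a'h\ge-(\hat a'-a')^2-C\hat N$. On this event,
$$P(\hat q)-(1-\alpha)\ge(\hat a-a)-(\hat a'-a')^2+(fA-C)\hat N.$$
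On its complement,
$$P(\hat q)-(1-\alpha)\ge\alpha/2\ge(\hat a-a)-(\hat a-a-\alpha/4)_++\alpha/4.$$
Take $A$ so large that $fA>C$, and then $m$ so large that $fA/m\le\alpha/4$. In both cases,
\begin{equation}
P(\hat q)-(1-\alpha)\ge(\hat a-a)-(\hat a'-a')^2-(\hat a-a-\alpha/4)_++(fA-C)/m.\label{gain}
\end{equation}
The first term has mean zero, and $\E(\hat a'-a')^2\le C/m$. Write $\hat a-a=\zeta_1+\zeta_2$ with $\zeta_2=B(\bar U_2-\E U_2)$. By Lemma 2(b) and A1, $\E\zeta_1^2\le C/m$ and $\E\zeta_2^4\le C(\log m)^4/m^2$. Hence
$$\E(\hat a-a-\alpha/4)_+\le C(\E\zeta_1^2+\E\zeta_2^4)\le C/m.$$
Taking expectations in (\ref{gain}), we obtain $\PP(|e|\le\hat q)\ge1-\alpha+(cA-C)/m$.

Under $\cP$, this is the coverage probability. Under $\cO_{\psi_*}$, Lemma S2 shows that the unconditional coverage differs from $\PP(|e|\le\hat q)$ by at most $C\E|\hat\psi-\psi_*|^2\le C/m$. So the interval is DR for a large enough constant $A$.

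{\it Length.} Fix such an $A$. We always have
\begin{equation}
\hat q\le q_0+\hat a/f+C\hat N.\label{len}
\end{equation}
Indeed, if $\hat N>A^{-2}$, then $q_{\max}-\hat a/f\le(q_{\max}A^2+A/f)\hat N$.

Let $\Pi\in\cO_{\psi_*}$ and $\varepsilon=|\hat\psi-\psi_*|$. By Lemma 2(a), Lemma 2(c) and Lemma S2(b),
$$a=F_{\psi_*}(q_{\psi_*})-F_{\psi_*}(q_0)+O(\varepsilon^2+1/m)=f\,(q_{\psi_*}-q_0)+O(\varepsilon^2+1/m),$$
and $a'=O(\varepsilon)$. The difference $R_{r1}-R_{r3}$ has a bounded density, so $\E U_2^2\le C$. Thus $\hat a$ and $\hat a'$ have variances $O(1/m)$, and $\E\hat N\le C(\varepsilon^2+1/m)$. By (\ref{len}),
$$\E(\hat q\mid\hat\psi)\le q_{\psi_*}+C(\varepsilon^2+1/m).$$
Lemma S2(a) now gives $\E\hat q\le q_{\psi_*}+C/m$. The matching lower bound is Theorem 2(a). $\Box$

\end{document}
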